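# Mixed-View Estimation: Optimal Communication for Expectations over Separately Held Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits $M$ parties, each holding a distribution on $N$ points, must broadcast to estimate within $\varepsilon$ the expectation of a bounded function under the product of their distributions. In the worst case over functions, the answer is $\Theta\big(M\log\binom{N+\lceil 1/\varepsilon\rceil}{N}\big)$, with absolute constants. Two rounds attain this bound, while a single round needs a quadratic dependence on $1/\varepsilon$ on large domains. For Boolean functions of VC dimension $d$ in each argument, the answer is $M\min\{1/\varepsilon,(\sqrt M/\varepsilon)^{2d/(2d+1)}\}$, up to logarithmic factors. In particular, evaluating a randomized classifier on remote data has communication exponent exactly $2d/(2d+1)$.

## 1. Introduction

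Much of distributed estimation concerns a *mixture* of the distributions held by the participants. An expectation under a mixture is an average of local expectations, so each participant can report one number. Expectations under a *product* of the local distributions have no such decomposition.

As an example, suppose that a clinic holds a distribution of labeled cases and a vendor holds a distribution over classifiers. The error of the vendor's randomized classifier, called its Gibbs risk, is an expectation under the product of the two. Examples with more participants include multi-sample U-statistics, the energy term of a mean-field variational objective, and the expected reward of agents with independent randomized policies.

The direct method is to broadcast $O(1/\varepsilon^2)$ samples from every distribution. For two parties, Gopalan et al. (2025) reduced the dependence on $1/\varepsilon$ to linear and proved that this is optimal in general. They also obtained the exponent $2/3$ for Equality and Greater-Than.

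Two questions remain, and to our knowledge both were open. The first is the cost with more than two parties. Splitting the parties into two teams does not answer it, because the two-party protocol needs expectations under a team's distribution, which no member knows. The second is how the exponent depends on the capacity of the function, between the values $2/3$ and $1$.

We answer both with Mixed-View Estimation (MVE) and matching lower bounds. In MVE, each party evaluates the function on its own exact distribution and on compressed copies of all the others. A signed sum of these evaluations cancels the first-order compression error. In the worst case, the remaining error does not grow with the number of parties.

Our contributions are the following.

1. We prove that the worst-case cost is $\Theta\big(M\log\binom{N+\lceil1/\varepsilon\rceil}{N}\big)$ for all $M,N\ge2$ and all small $\varepsilon$. The lower bound allows any number of rounds.
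2. We determine the cost for every fixed VC dimension, up to logarithmic factors. The exponent is new even for two parties. The total cost is superlinear in $M$ until $M$ reaches $\varepsilon^{-1/d}$.
3. We determine the cost of one-round protocols on large domains, which shows that the second round is necessary.

**Related Work.** The closest work is Gopalan et al. (2025), who introduced the two-party problem and proved lower bounds by spectral and discrepancy methods. With two parties and empirical measures, our estimator is their debiasing estimator. Views that combine one exact block with compressed copies of the other blocks also appear in vertical federated learning (Castiglia et al., 2022). Our variance calculation uses the decomposition of Hoeffding (1948), which also underlies product-form Monte Carlo (Kuntz et al., 2022).

For a VC class, one party can send an $\varepsilon$-approximation with $O_d(\varepsilon^{-2d/(d+1)})$ points (Matoušek, 1995). Our exponent is smaller than both this exponent and $1$. Our compressor combines the packing bound of Haussler (1995), leverage-based sampling (Cohen & Migliorati, 2017), and sequential control variates (Gobet & Maire, 2005).

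Lemmas 3 and 4 are variants of the Gap-Hamming lower bound (Chakrabarti & Regev, 2012). They use the covariance viewpoint of Vidick (2012) and the selection of well-separated directions in Sherstov (2012). Lemma 3 is also close to the correlation estimation bound of Hadar et al. (2019). We prove both lemmas in full.

**Outline.** Section 2 sets up the model, and Section 3 describes MVE. Section 4 states the bounds, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Problem Formulation

There are $M\ge2$ parties and finite sets $X_1,\dots,X_M$, each of size at most $N\ge2$. A function $f:\prod_iX_i\to[0,1]$ is public. Party $i$ alone knows a distribution $p_i$ on $X_i$. The goal is to estimate

$$F(p_1,\dots,p_M)=\sum_{x}f(x)\prod_{i=1}^Mp_i(x_i).$$

The same formula defines $F$ on signed measures. We write $p(\phi)=\sum_xp(x)\phi(x)$.

The parties write on a shared blackboard and may use public and private coins. Messages are measurable functions of the available information, and computation is unrestricted. The output is determined by the board and the public coins. It must be within $\varepsilon$ of $F$ with probability at least $2/3$ on every input. We let $C_\varepsilon(f)$ be the least worst-case number of bits that achieves this.

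In a *round*, each party writes one self-delimiting message that depends only on its input, the coins, and earlier rounds. A protocol may close the board when a preset length is reached. We write $C^{(1)}_\varepsilon(f)$ for the cost with one round.

A *slice* of party $i$ is a function $x_i\mapsto f(x_i,x_{-i})$ with the other arguments fixed. The following assumption is used only in our capacity-dependent bound.

**Assumption 1. Bounded dimension:** The function $f$ takes values in $\{0,1\}$. For each party, the class of non-constant slices has VC dimension at most $d$, where $d\ge1$.

Constant slices are excluded because they are integrated exactly by any measure of mass one. Equality and Greater-Than satisfy the assumption with $d=1$.

## 3. Algorithm

A *compressor* maps $p_i$ to a random signed measure $\hat p_i$ with a short description. Party $i$'s *view* is $(p_i,\hat p_{-i})$. Comparing its view with the public snapshot $\hat p=(\hat p_1,\dots,\hat p_M)$ lets the party measure the effect of its own compression.

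**Algorithm 1: Mixed-View Estimation**

1. Each party $i$ independently draws $\hat p_i$ and writes it on the board.
2. Each party $i$ computes $\Delta_i=F(\hat p)-F(p_i,\hat p_{-i})$.
3. Each party $i$ rounds $\Delta_i$, independently and without bias, to an adjacent multiple $\gamma z_i$ of $\gamma=\varepsilon/(4\sqrt M)$. It writes the integer $z_i$ using $O(\log(2+|z_i|))$ bits.
4. The output is $F(\hat p)-\gamma\sum_iz_i$.

The algorithm has two rounds. Although the grid becomes finer as $M$ grows, the corrections have bounded total second moment. The second round therefore costs $O(\log(1/\varepsilon))$ bits per party on average.

## 4. Analysis

We first specify what is required of a compressor.

**Definition 4.1. Compression error:** A compressor has *error $\alpha$* if $\hat p$ has total mass one, is supported on the support of $p$, and satisfies

$$\mathbb E\,\hat p(\phi)=p(\phi),\qquad \operatorname{Var}\hat p(\phi)\le\alpha\operatorname{Var}_p(\phi)\qquad\text{for every }\phi.$$

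It has *gain $\kappa$* if, in addition, $\operatorname{Var}\hat p(\phi)\le\alpha\kappa$ for every slice $\phi$ of that party.

**Lemma 1.** *Suppose that all compressors have error $\alpha\le1/4$, and let $\hat F=F(\hat p)-\sum_i\Delta_i$. Then*

$$\mathbb E(\hat F-F(p))^2\le\frac{\alpha^2}4,\qquad \mathbb E(F(\hat p)-F(p))^2\le\sum_i\mathbb E\Delta_i^2\le\frac\alpha4.$$

*If at least $M-1$ of the compressors have gain $\kappa$, then also $\mathbb E(\hat F-F(p))^2\le M\kappa\alpha^2$.*

Our main results follow.

**Theorem 4.2. Cost for arbitrary functions:** *For all $M,N\ge2$ and $\varepsilon\le1/350$,*

$$\max_fC_\varepsilon(f)=\Theta\left(M\log\binom{N+\lceil1/\varepsilon\rceil}{N}\right).$$

*The constants are absolute. Algorithm 1 attains the upper bound, and the lower bound holds for an explicit Boolean function.*

The binomial coefficient essentially counts multisets of $1/\varepsilon$ points. The optimal cost is thus the cost of describing $1/\varepsilon$ unordered samples from each party.

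**Theorem 4.3. Cost under bounded dimension:** *Let $\varepsilon\le1/350$ and*

$$\Gamma=\min\Big\{\frac1\varepsilon,\Big(\frac{\sqrt M}{\varepsilon}\Big)^{2d/(2d+1)}\Big\}.$$

*Under Assumption 1, Algorithm 1 gives*

$$C_\varepsilon(f)=O\big(M\Gamma\log(1/\varepsilon)\log(N/\varepsilon)\big).$$

*Conversely, for each $d$ there are $c_d,\varepsilon_d>0$ with the following property. For all $M\ge2$ and $\varepsilon\le\varepsilon_d$, some $f$ satisfying Assumption 1, with $N\le\Gamma$, has $C_\varepsilon(f)\ge c_dM\Gamma$.*

For $M\le\varepsilon^{-1/d}$, the cost per party increases with $M$. For example, the total is $\tilde\Theta(M^{4/3}\varepsilon^{-2/3})$ when $d=1$. Beyond this threshold, bounded dimension no longer improves the exponent.

*Remark 4.4.* By Lemma 1, one party may be exempt from Assumption 1. In the Gibbs risk example, the clinic's slices form the loss class, which has the VC dimension of the hypothesis class. The cost is therefore $\tilde O(\varepsilon^{-2d/(2d+1)})$, with no assumption on the dual class. The two-party hard instance is a Gibbs risk problem with all labels zero, so this exponent is optimal.

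**Theorem 4.5. Cost with one round:** *For $M\ge2$, $\varepsilon\le1/350$ and $N\ge\varepsilon^{-2}$,*

$$\max_fC^{(1)}_\varepsilon(f)=\Theta\big(M\varepsilon^{-2}\log(2N\varepsilon^2)\big).$$

**Compressors.** Table 1 lists the two compressors that we use. The entries are proved in Appendix B.

*Table 1. Compressor parameters. The second column requires $r\ge8$, and its gain requires Assumption 1.*

| | Empirical measure, $m$ samples | Corrected sample, parameter $r$ |
|---|---|---|
| Error $\alpha$ | $1/m$ | $2/r$ |
| Gain $\kappa$ | $1/4$ | $31r^{-1/d}$ |
| Expected bits | $\lceil\log_2\binom{N+m-1}{m}\rceil$ | $O(r\log r\log(Nr))$ |

## 5. Conclusion

We determined the worst-case broadcast cost of estimating a product expectation for any number of parties, and we identified its exponent for every VC dimension. The general bound is tight up to constants. For fixed VC dimension, a gap of two logarithmic factors remains. Closing that gap, and finding the cost when messages are sent point to point, are left open.

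## A. Proofs of Theorems 4.2, 4.3 and 4.5

### A.1. Additional Notation

Differential entropy $\mathsf h$ and mutual information $I$ are measured in nats. We write $\Pi$ for a transcript. In a deterministic two-party protocol, each transcript corresponds to a product set of inputs. Independent inputs therefore remain independent given $\Pi$.

All our hard functions have the same form. We arrange the parties into $K=\lfloor M/2\rfloor\ge M/3$ pairs and ignore a leftover party. Alice simulates the first member of each pair, and Bob simulates the second. A blackboard protocol is then a two-party protocol of the same length.

A *gadget* consists of a function $g:X\times Y\to\{0,1\}$ and independent random distributions $p$ on $X$ and $q$ on $Y$. We set

$$G=\sum_{x,y}g(x,y)p(x)q(y),\qquad \mu=\mathbb EG,\qquad s^2=\operatorname{Var}G,\qquad w=\frac K{1+K\mu}.$$

We always have $0<\mu\le1/2$. The pairs receive independent copies of $(p,q)$, with values $G_1,\dots,G_K$. Let $\tau$ be a mode of $\mathrm{Bin}(K-1,\mu)$, and let $\beta$ be its probability. The *composed function* is

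$$f=\mathbf 1\Big[\sum_{j=1}^Kg(x_j,y_j)>\tau\Big].\tag{A.1}$$

Every non-constant slice of $f$ is a slice of $g$. In the lower bounds, $F$ denotes the expectation of this $f$ under the parties' distributions. It is a random variable because those distributions are random.

### A.2. Supporting Lemmas

**Proof of Lemma 1.** Let $e_i=\hat p_i-p_i$. For $S\subseteq[M]$, let $T_S$ be $F$ evaluated at $e_i$ for $i\in S$ and at $p_i$ for $i\notin S$. Multilinearity gives

$$F(\hat p)=\sum_ST_S,\qquad \Delta_i=\sum_{S\ni i}T_S,\qquad \hat F-F(p)=\sum_{|S|\ge2}(1-|S|)T_S.$$

The $e_i$ are independent and centered, so distinct $T_S$ are orthogonal.

Let $f=\sum_Sf_S$ be the Hoeffding decomposition in $L^2(\otimes_ip_i)$. The component $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Moreover, $\sum_{S\ne\emptyset}\|f_S\|^2=\operatorname{Var}f\le1/4$.

Define a self-adjoint operator $\Sigma_i$ on $L^2(p_i)$ by $\langle\phi,\Sigma_i\phi\rangle=\mathbb E\,e_i(\phi)^2$. It annihilates constants and satisfies $0\preceq\Sigma_i\preceq\alpha I$. Since each $e_i$ has mass zero, only $f_S$ contributes to $T_S$. Hence, for every $i\in S$,

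$$\mathbb ET_S^2=\Big\langle f_S,\bigotimes_{j\in S}\Sigma_j\,f_S\Big\rangle\le\alpha^{|S|-1}\langle f_S,\Sigma_if_S\rangle\le\alpha^{|S|}\|f_S\|^2.\tag{A.2}$$

For $\alpha\le1/4$, we have $(k-1)^2\alpha^k\le\alpha^2$ when $k\ge2$, and $k\alpha^k\le\alpha$ when $k\ge1$. Summing (A.2) with the weights $(|S|-1)^2$, $1$ and $|S|$ proves the displayed bounds of the lemma.

For the last claim, assign each $S$ with $|S|\ge2$ to a party $i\in S$ whose compressor has gain $\kappa$. By (A.2), the contribution of $S$ is at most $\alpha\langle f_S,\Sigma_if_S\rangle$. The operator $\Sigma_i$ preserves each Hoeffding subspace, so

$$\sum_{S\ni i}\langle f_S,\Sigma_if_S\rangle=\langle f,\Sigma_if\rangle=\mathbb E_{x_{-i}}\operatorname{Var}\hat p_i\big(f(\cdot,x_{-i})\big)\le\alpha\kappa.$$

Summing over $i$ gives $M\kappa\alpha^2$. ∎

**Lemma 2.** *Suppose that, on every input, the compressors have error $\alpha\le1/4$ and expected length at most $\ell$, and that $\mathbb E(\hat F-F(p))^2\le\varepsilon^2/8$. Then Algorithm 1 gives $C_\varepsilon(f)=O(M\ell+M\log(1/\varepsilon))$.*

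*Proof.* Rounding adds variance at most $M\gamma^2/4=\varepsilon^2/64$. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$. Lemma 1 gives

$$\frac1M\sum_i\mathbb Ez_i^2\le\frac{\alpha}{4M\gamma^2}+\frac14\le\frac1{\varepsilon^2}+\frac14.$$

By Jensen's inequality, the second round has expected length $O(M\log(1/\varepsilon))$. Close the board at twelve times the resulting bound on the expected total length. This adds at most $1/12$ to the failure probability. ∎

The next two lemmas limit what a short transcript can reveal about an inner product.

**Lemma 3.** *Let Alice and Bob hold independent standard Gaussian vectors $\xi,\zeta\in\mathbb R^n$. Let $Z=\xi^\top O\zeta/\sqrt n$, where $O$ is orthogonal. Then $\mathbb EZ^2=1$ and $\mathbb EZ^4\le9$. Every deterministic $C$-bit protocol satisfies*

$$\mathbb E\big(\mathbb E[Z\mid\Pi]\big)^2\le2C/n.$$

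*Proof.* By rotation invariance, take $O=I$. Conditioning on $\zeta$ gives $\mathbb EZ^2=1$ and $\mathbb EZ^4=3(1+2/n)$.

Let $A$ and $B$ be the covariance matrices of $\xi$ and $\zeta$ given $\Pi$. Conditional independence and the AM–GM inequality give

$$\operatorname{Var}(Z\mid\Pi)\ge\frac{\operatorname{tr}(AB)}n\ge(\det A\det B)^{1/n}.$$

The Gaussian maximizes entropy at a given covariance. Thus $\mathbb E\ln\det A\ge-2I(\xi;\Pi)$, and likewise for $B$. Independence gives $I(\xi;\Pi)+I(\zeta;\Pi)\le I(\xi,\zeta;\Pi)\le C$. By Jensen's inequality,

$$\mathbb E\operatorname{Var}(Z\mid\Pi)\ge e^{-2C/n}\ge1-2C/n.$$

The law of total variance completes the proof. ∎

**Lemma 4.** *Let Alice and Bob hold independent uniform vectors $U,V\in[-1,1]^n$. Let $Z=U^\top OV/\sqrt n$, where $O$ is orthogonal. If a $C$-bit protocol estimates $Z$ within $\eta\le1/2$ with probability at least $1/2$, then*

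$$C\ge\frac n{12}\ln\frac1{2\eta}-5n.$$

*Proof.* Fix the coins so that the success probability over the inputs is still at least $1/2$. We use Gibbs' inequality, $\mathsf h(Y)\le-\mathbb E\ln\rho(Y)$ for any density $\rho$.

Let $Y\in\mathbb R^k$ satisfy $|Y|\le\sqrt n$, where $k\le n$. Taking $\rho\propto e^{-|y|^2}$ gives $\mathsf h(Y)\le2n$. Next take $\rho\propto(|y|/\sqrt n)^{-k/2}$ on the ball of radius $\sqrt n$. Its normalizer is twice the volume of the ball, which is at most $2e^n\pi^{k/2}\le e^{3n}$. Hence

$$\mathsf h(Y)\le3n+\frac k2\,\mathbb E\ln\frac{|Y|}{\sqrt n}.$$

Now let $X\in\mathbb R^n$ have finite entropy and satisfy $|X|\le\sqrt n$. Let $PX$ be its projection on a fixed $k$-dimensional subspace, written in orthonormal coordinates. Subadditivity and the two bounds above give

$$\mathsf h(PX)\ge\mathsf h(X)-2n,\qquad \mathbb E\ln\frac{|PX|}{\sqrt n}\ge\frac4n\mathsf h(X)-20\quad\text{if }k\ge n/2.\tag{A.3}$$

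Condition on a transcript, and write $\mathsf h_t$ for entropy under this conditioning. Draw $r=\lceil n/2\rceil$ independent conditional copies $W_1,\dots,W_r$ of $OV$, independently of $U$. Let $D_j$ be the distance from $W_j$ to the span of the earlier copies.

Given the $W_j$, the vector $(U^\top W_j/\sqrt n)_{j\le r}$ is a linear image of the projection of $U$ on their span. The determinant of this map has absolute value $\prod_j(D_j/\sqrt n)$. Each $D_j$ is the length of a projection on a subspace of dimension at least $n/2$. Conditioning reduces entropy, so subadditivity and (A.3) give

$$r\,\mathsf h_t(Z)\ge\mathsf h_t(U)-2n+r\Big(\frac4n\mathsf h_t(V)-20\Big).$$

Since $\mathsf h_t(U)\le2n$ and $r\ge n/2$, we obtain $\mathsf h_t(Z)\ge\frac2n\mathsf h_t(U)+\frac4n\mathsf h_t(V)-24$. Both $\mathsf h(U\mid\Pi)$ and $\mathsf h(V\mid\Pi)$ are at least $-C$. Averaging over transcripts gives

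$$\mathsf h(Z\mid\Pi)\ge-24-6C/n.$$

For an upper bound, let $\rho$ be the equal mixture of $\pi^{-1/2}e^{-z^2}$ and the uniform density on the interval of radius $\eta$ around the estimate. Since $\mathbb EZ^2=1/9$, Gibbs' inequality gives $\mathsf h(Z\mid\Pi)\le2+\frac12\ln(2\eta)$. Comparing the two bounds proves the lemma. ∎

We next show that composition preserves the signal of every pair.

**Lemma 5.** *For the function (A.1),*

$$F=\mathbb EF+\beta\sum_j(G_j-\mu)+R,$$

*where $R$ is orthogonal to every square-integrable function of a single pair's randomness. Moreover,*

$$\operatorname{Var}F\le4ws^2,\qquad \mathbb ER^2\le s^4/\mu^2,\qquad \beta\sqrt K\ge\sqrt w/7.$$

*Proof.* Expand $t(z)=\mathbf 1[\sum_jz_j>\tau]$ on $\{0,1\}^K$ as

$$t(z)=\sum_S\beta_S\prod_{j\in S}(z_j-\mu).$$

Each singleton coefficient is the probability that its coordinate is pivotal under independent Bernoulli$(\mu)$ inputs. This probability is $\beta$. By multilinearity, $F$ is the same polynomial evaluated at $(G_1,\dots,G_K)$. Let $R$ collect the terms with $|S|\ge2$. Each such term has at least two independent centered factors, which gives the orthogonality.

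Put $v=\mu(1-\mu)\ge\mu/2$. Since $t(0)=0$,

$$\sum_{S\ne\emptyset}\beta_S^2v^{|S|}=\operatorname{Var}t\le\min\{1/4,K\mu\}.$$

Also $s^2\le v$, because $G\in[0,1]$. Therefore

$$\operatorname{Var}F\le\frac{s^2}v\min\{1/4,K\mu\}\le4ws^2,\qquad \mathbb ER^2\le\frac{s^4}{4v^2}\le\frac{s^4}{\mu^2}.$$

By Chebyshev's inequality, $\mathrm{Bin}(K-1,\mu)$ puts mass at least $3/4$ on at most $4\sqrt{K\mu}+1\le5\sqrt{1+K\mu}$ integers. Thus $\beta\ge1/(7\sqrt{1+K\mu})$. ∎

**Lemma 6.** *Let $Z_1$ be a centered, unit-variance function of the first pair's randomness, with $\mathbb E[G_1Z_1]\ge s/5$. Let $Z_j$ be its copy for pair $j$. Suppose that $Z=K^{-1/2}\sum_jZ_j$ has $\mathbb EZ^4\le9$ and that*

$$\varepsilon\le s\sqrt w/140.\tag{A.4}$$

*Take any protocol that estimates the expectation of (A.1) within $\varepsilon$. Then $O(1)$ runs of it, with suitably fixed coins, have a joint transcript $\Pi$ satisfying $\mathbb E(\mathbb E[Z\mid\Pi])^2\ge c_1$. Here $c_1>0$ is an absolute constant.*

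*Proof.* Subtract the known constant $\mathbb EF$ from $F$ and from the output. Put $\sigma=2s\sqrt w$ and $c=1/70$. Lemma 5 and (A.4) give

$$\|F\|_2\le\sigma,\qquad \mathbb E[FZ]=\beta\sqrt K\,\mathbb E[G_1Z_1]\ge c\sigma,\qquad \varepsilon\le c\sigma/4.$$

Let $\bar F$ be $F$ clipped to $[-B\sigma,B\sigma]$, where $B=48/c^2$. Hölder's and Chebyshev's inequalities give

$$|\mathbb E[(F-\bar F)Z]|\le\|F\|_2\|Z\|_4\Pr(|F|>B\sigma)^{1/4}\le\sigma\sqrt{3/B}=c\sigma/4.$$

The median of $O(1)$ runs fails with probability at most $\delta=(c/(8B))^2$. Fix coins for which this holds on average over the inputs. Let $Y$ be the median, clipped in the same way as $F$. Then

$$\|Y-\bar F\|_2\le\varepsilon+2B\sigma\sqrt\delta\le c\sigma/2.$$

Since $Y$ is a function of $\Pi$, it follows that $c\sigma/4\le\mathbb E[YZ]\le B\sigma\|\mathbb E[Z\mid\Pi]\|_2$. Take $c_1=(c/(4B))^2$. ∎

### A.3. Proof of Theorem 4.2

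If $n_-$ and $n_+$ are the smaller and larger of $N$ and $1/\varepsilon$, then

$$\log\binom{N+\lceil1/\varepsilon\rceil}{N}=\Theta\big(n_-\log(2n_+/n_-)\big).\tag{A.5}$$

**Upper bound.** Use empirical measures with $m=\lceil2/\varepsilon\rceil$. Lemma 1 bounds the mean squared error by $\varepsilon^2/16$. Both the message length and $\log(1/\varepsilon)$ are at most a constant times (A.5). Lemma 2 gives the result.

**Lower bound for large domains.** Let $m$ and $b$ be powers of two, and put $n=mb$. Split an $n\times n$ Hadamard matrix $H$ into $b\times b$ blocks $H_{kl}$. For $a,a'\in\{\pm1\}^b$, let

$$\chi_{kl}(a,a')=\operatorname{sgn}(a^\top H_{kl}a'),$$

with the value $a_1a_1'$ in case of a tie. This function is odd in each argument. On $X=Y=[m]\times\{\pm1\}^b$, define

$$g\big((k,a),(l,a')\big)=\tfrac12\big(1+\chi_{kl}(a,a')\big).$$

Draw independent standard Gaussian vectors $\xi,\zeta\in\mathbb R^n$. Split their sign vectors $u,v$ into blocks $u_k,v_l$ of length $b$. Let $p$ be uniform on the $m$ points $(k,u_k)$, and let $q$ be uniform on the $m$ points $(l,v_l)$. Then

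$$G=\frac12+\frac1{2m^2}\sum_{k,l}\chi_{kl}(u_k,v_l).$$

Oddness makes the summands centered and orthonormal. Thus $\mu=1/2$, $s=1/(2m)$ and $w\ge2/3$.

The variable $J_{kl}=u_k^\top H_{kl}v_l$ has second moment $b^2$. Its fourth moment is at most $3\mathbb E|H_{kl}v_l|^4\le9b^4$. Hölder's inequality then gives $\mathbb E|J_{kl}|\ge b/3$.

Let $Z_1=\xi^\top H\zeta/n$, so that $\mathbb E[Z_1\mid u,v]=\frac2{\pi n}\sum_{k,l}J_{kl}$. Cross terms vanish by oddness, and

$$\mathbb E[GZ_1]=\frac1{\pi nm^2}\sum_{k,l}\mathbb E|J_{kl}|\ge\frac2{3\pi}s\ge\frac s5.$$

The variable $Z=K^{-1/2}\sum_jZ_j$ has the form in Lemma 3, in dimension $Kn$. The orthogonal matrix is block diagonal, with blocks $H/\sqrt n$. Condition (A.4) holds when $m\le1/(350\varepsilon)$. In that case, Lemmas 3 and 6 give $C_\varepsilon(f)=\Omega(Kmb)$.

Choose $m$ to be the largest power of two not exceeding $\min\{1/(350\varepsilon),N/2\}$. Choose $b$ to be the largest power of two not exceeding $\log_2(N/m)$. Then $|X|=m2^b\le N$.

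For $N\ge1/\varepsilon$, this gives $\Omega(M\varepsilon^{-1}\log(2N\varepsilon))$, as required. For $N<1/\varepsilon$, it gives $\Omega(MN)$. By (A.5), this suffices whenever $N\varepsilon\ge c_0$, for any fixed $c_0>0$.

**Lower bound for small domains.** Suppose that $N\varepsilon<c_0$. Let $n$ be the largest power of two not exceeding $N/2$, and let $H$ be an $n\times n$ Hadamard matrix. On $X=Y=[n]\times\{\pm1\}$, define

$$g\big((k,a),(l,a')\big)=\tfrac12(1+aa'H_{kl}).$$

Put $\theta=\min\{1,n\sqrt\varepsilon\}$. For independent uniform $U,V\in[-1,1]^n$, set

$$p(k,a)=\frac{1+a\theta U_k}{2n},\qquad q(l,a')=\frac{1+a'V_l}{2n}.$$

Then $G=\frac12+\theta U^\top HV/(2n^2)$. Thus $\mu=1/2$ and $s=\theta/(6n)=\frac16\min\{1/n,\sqrt\varepsilon\}$.

Let $Z=(n\sqrt K)^{-1}\sum_j(U^{(j)})^\top HV^{(j)}$, where $j$ indexes the pairs. It has the form in Lemma 4, in dimension $Kn$. Lemma 5 gives

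$$F=\mathbb EF+3s\beta\sqrt K\,Z+R,\qquad 3s\beta\sqrt K\ge s/3,\qquad \|R\|_2\le2s^2\le\varepsilon/18.$$

In particular, $\Pr(|R|>\varepsilon)\le1/324$. A protocol for $f$ therefore estimates $Z$ within $6\varepsilon/s\le36\sqrt{n\varepsilon}$ with probability at least $1/2$. If $c_0$ is a sufficiently small absolute constant, Lemma 4 yields

$$C_\varepsilon(f)\ge\frac{Kn}{12}\ln\frac1{72\sqrt{n\varepsilon}}-5Kn=\Omega\Big(MN\log\frac2{N\varepsilon}\Big).$$

This completes the proof. ∎

### A.4. Proof of Theorem 4.3

**Upper bound.** Use the corrected sample of Appendix B with $r=\lceil32\Gamma\rceil$. Lemma 1 and Table 1 give

$$\mathbb E(\hat F-F(p))^2\le\frac{124}{r^2}\min\{1,Mr^{-1/d}\}\le\frac{\varepsilon^2}8.$$

Since $r=O(1/\varepsilon)$, Lemma 2 gives the stated cost.

**Lower bound.** Let $Q\ge2$ be a power of two. Let $A$ be the point–hyperplane incidence matrix of the $d$-dimensional projective space over $\mathbb F_Q$. Its order and its row sums are

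$$n=\frac{Q^{d+1}-1}{Q-1},\qquad D=\frac{Q^d-1}{Q-1}.$$

Two distinct points lie on $D-Q^{d-1}$ common hyperplanes. Therefore

$$AA^\top=Q^{d-1}I+(D-Q^{d-1})\mathbf 1\mathbf 1^\top\succeq\frac D2I.\tag{A.6}$$

Let $X$ consist of points with a sign attached, and let $Y$ consist of hyperplanes with a sign attached. Define

$$g\big((x,a),(y,a')\big)=A_{xy}\mathbf 1[a=a'].$$

We first check Assumption 1. A set shattered by the slices of $g$ lies in one signed hyperplane. Its points must be linearly independent, because a point in the span of the others belongs to every hyperplane containing them. A hyperplane is a $d$-dimensional linear subspace, so the set has at most $d$ elements. Projective duality gives the same bound in the other argument. The composed function (A.1) thus satisfies the assumption.

Let $u,v$ be the sign vectors of independent standard Gaussians $\xi,\zeta\in\mathbb R^n$. Let $p$ be uniform on the points $(x,u_x)$, and let $q$ be uniform on the points $(y,v_y)$. Then

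$$G=\frac D{2n}+\frac{u^\top Av}{2n^2},\qquad \mu=\frac D{2n}\ge\frac1{3Q}\ge\frac{n^{-1/d}}3,\qquad s^2=\frac D{4n^3}=\frac\mu{2n^2}.$$

Let $O$ be the orthogonal factor in the polar decomposition of $A$, and put $Z_1=\xi^\top O\zeta/\sqrt n$. The trace of $A^\top O$ is the sum of the singular values of $A$. By (A.6), this is at least $n\sqrt{D/2}$. Hence

$$\mathbb E[GZ_1]=\frac2\pi\cdot\frac{\operatorname{tr}(A^\top O)}{2n^{5/2}}\ge\frac{\sqrt2}\pi s\ge\frac s5.$$

Moreover,

$$s^2w=\frac1{2n^2}\cdot\frac{K\mu}{1+K\mu}\ge\frac{\min\{1,Mn^{-1/d}\}}{36n^2}.$$

Condition (A.4) therefore holds whenever $n\le\Gamma/840$. In that case, Lemmas 3 and 6 give $C_\varepsilon(f)=\Omega(Kn)$.

Choose the largest $Q$ for which $n\le\Gamma/840$. Since $\Gamma\ge\varepsilon^{-2/3}$, such a $Q$ exists once $\varepsilon$ is small enough in terms of $d$. Doubling $Q$ multiplies $n$ by at most $2^{d+1}$, so $n\ge2^{-d-1}\Gamma/840$. The domains have size $2n\le\Gamma$, and $C_\varepsilon(f)=\Omega(2^{-d}M\Gamma)$. ∎

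### A.5. Proof of Theorem 4.5

For the upper bound, each party writes an empirical measure with $\lceil\varepsilon^{-2}\rceil$ samples, and the output is $F(\hat p)$. Lemma 1 bounds the mean squared error by $\varepsilon^2/4$. Each message has $O(\varepsilon^{-2}\log(2N\varepsilon^2))$ bits.

For the lower bound, define $n=mb$, $H$, $X$, $\xi$, $u$ and $p$ as in the large-domain construction of Section A.3. This time, let $m$ be the largest power of two not exceeding $(350\varepsilon)^{-2}$. As before, $b$ is the largest power of two not exceeding $\log_2(N/m)$. Put $Y=[n]\times\{\pm1\}$, so that $|Y|\le|X|\le N$.

Let $h_{lk}\in\{\pm1\}^b$ be block $k$ of row $l$ of $H$. Define

$$g\big((k,a),(l,a')\big)=\tfrac12\big(1+a'\operatorname{sgn}\langle h_{lk},a\rangle\big),$$

where the sign is $a_1$ in case of a tie. Let $q$ be the point mass at a uniformly random $(l,a')$. Then $\mu=1/2$ and $s=1/(2\sqrt m)$, so (A.4) holds.

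Take $Z_1=a'(H\xi)_l/\sqrt n$. Hölder's inequality gives $\mathbb E|\langle h_{lk},u_k\rangle|\ge\sqrt{b/3}$, and hence

$$\mathbb E[GZ_1]\ge s\sqrt{2/(3\pi)}\ge s/5.$$

The variable $Z=K^{-1/2}\sum_jZ_j$ is standard Gaussian, so Lemma 6 applies.

Consider a one-round protocol with $C$ bits. Let $\Pi_A$ consist of the first $C$ bits that Alice's parties would write in each run of Lemma 6. It depends only on her Gaussian vector $\Xi\in\mathbb R^{Kn}$. Together with Bob's inputs, it determines $\Pi$. Averaging over Bob's independent indices and signs gives

$$c_1\le\mathbb E\big(\mathbb E[Z\mid\Pi_A,\text{Bob's inputs}]\big)^2=\frac{\mathbb E\big|\mathbb E[\Xi\mid\Pi_A]\big|^2}{Kn}\le\frac{2I(\Xi;\Pi_A)}{Kn}=O\Big(\frac C{Kn}\Big).$$

Here we used that a distribution with mean $z$ has relative entropy at least $|z|^2/2$ with respect to the standard Gaussian. It follows that $C=\Omega(Kmb)=\Omega(M\varepsilon^{-2}\log(2N\varepsilon^2))$. ∎

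## B. Compressors

**Empirical measure.** The empirical measure of $m$ independent samples is unbiased and satisfies $\operatorname{Var}\hat p(\phi)=\operatorname{Var}_p(\phi)/m$. Every slice has variance at most $1/4$. The measure is described by one of at most $\binom{N+m-1}{m}$ multisets.

**Corrected sample.** We use the following theorem of Haussler (1995). For any distribution $\lambda$ and any $0<\delta\le1$, a Boolean class of VC dimension at most $d$ has a $\delta$-cover in $L^1(\lambda)$, consisting of members of the class, of size at most $e(d+1)(2e/\delta)^d$.

*Step 1: a subspace close to all slices.* Draw $r^2$ independent samples from $p$. Treat them as distinct slots, and let $\lambda$ be uniform on the slots. Take $\delta=60r^{-1/d}$. If $\delta\le1$, Haussler's theorem gives a cover of the non-constant slices with at most $r/2$ elements. If $\delta>1$, use the empty set. A party exempt from Assumption 1 also uses the empty set and claims no gain.

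Let $P$ be the orthogonal projection in $L^2(\lambda)$ onto the span of the cover and the constants. This span has dimension $r'\le r$. For Boolean functions, $L^1$ distance equals squared $L^2$ distance. Therefore

$$\|\phi-P\phi\|_\lambda^2\le60r^{-1/d}\quad\text{for every slice }\phi.\tag{B.1}$$

*Step 2: repeated correction.* Condition on the slots. Let $\psi_1,\dots,\psi_{r'}$ be an orthonormal basis of the span, and set

$$\ell(x)=\sum_j\psi_j(x)^2,\qquad \omega(x)=\tfrac12\big(1+\ell(x)/r'\big).$$

Then $\omega\lambda$ is a probability distribution, $\omega\ge1/2$, and $\ell/\omega\le2r$.

Start with $k_0=1$, and let $L=\lceil\log_2r\rceil$. For $t=0,\dots,L$, draw fresh independent slots $Y_1,\dots,Y_{4r}$ from $\omega\lambda$, and define

$$\nu_t=\frac1{4r}\sum_{i=1}^{4r}\frac{k_t(Y_i)}{\omega(Y_i)}\delta_{Y_i},\qquad \eta_t=\nu_t-k_t\lambda,\qquad k_{t+1}=-\sum_j\eta_t(\psi_j)\psi_j.$$

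The $\eta_t$ are martingale differences. We claim that, for every $\phi$,

$$\mathbb E\,\eta_t(\phi)^2\le\frac{2^{-t}}{2r}\|\phi\|_\lambda^2.\tag{B.2}$$

At every stage, the left side is at most $\frac1{4r}\lambda(\phi^2\,\mathbb Ek_t^2/\omega)$. For $t=0$, the claim follows from $\omega\ge1/2$. If it holds at stage $t$, apply it to the function $\sum_j\psi_j(x)\psi_j$ to obtain

$$\mathbb Ek_{t+1}(x)^2\le\frac{2^{-t}\ell(x)}{2r}\le2^{-t}\omega(x).\tag{B.3}$$

This proves (B.2) at stage $t+1$.

Let $\nu=\sum_{t=0}^L\nu_t$. Since $\lambda(k_{t+1}\phi)=-\eta_t(P\phi)$,

$$\nu(\phi)-\lambda(\phi)=\sum_{t<L}\eta_t(\phi-P\phi)+\eta_L(\phi).$$

By (B.2), this has mean zero and second moment at most

$$\frac{\|\phi-P\phi\|_\lambda^2}{r}+\frac{\|\phi\|_\lambda^2}{2r^2}.$$

*Step 3: rounding and normalization.* Round each slot's weight, independently and without bias, to an adjacent multiple of $r^{-2}$. Call the result $\tilde\nu$. Zero weights remain zero.

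Rounding adds variance at most $\|\phi\|_\lambda^2/(4r^2)$, and drawing the slots adds at most $\|\phi\|_p^2/r^2$. Thus $\tilde\nu$ is unbiased for $p$, and

$$\operatorname{Var}\tilde\nu(\phi)\le\frac{\mathbb E\|\phi-P\phi\|_\lambda^2}{r}+\frac{2\|\phi\|_p^2}{r^2}.\tag{B.4}$$

Draw one more independent sample $x_*\sim p$, and output

$$\hat p=\tilde\nu+(1-\tilde\nu(1))\delta_{x_*}.$$

This measure is unbiased and has mass one. With $\phi_0=\phi-p(\phi)$, its error is

$$\hat p(\phi)-p(\phi)=\tilde\nu(\phi_0)+(1-\tilde\nu(1))\phi_0(x_*).$$

The two terms are orthogonal. Apply (B.4) to $\phi_0$ and to $1$, using $P1=1$, to obtain

$$\operatorname{Var}\hat p(\phi)\le\frac{\mathbb E\|\phi-P\phi\|_\lambda^2}{r}+\frac{4\operatorname{Var}_p(\phi)}{r^2}.$$

For every $\phi$, we have $\mathbb E\|\phi-P\phi\|_\lambda^2\le\mathbb E\|\phi_0\|_\lambda^2=\operatorname{Var}_p(\phi)$. The compressor therefore has error $\alpha=2/r$. For a slice, (B.1) bounds the variance by $61r^{-1-1/d}$, which gives the gain $\kappa=31r^{-1/d}$.

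*Step 4: message length.* The measure $\tilde\nu$ has at most $4r(L+1)$ atoms. By (B.3), its expected total variation is at most

$$\sum_t\mathbb E\lambda(|k_t|)\le1+\sum_{t\ge0}2^{-t/2}<5.$$

Here we used that rounding to adjacent multiples preserves expected absolute values.

Each atom is described by its name in $X_i$ and its weight multiplied by $r^2$, which is an integer. By Jensen's inequality, even the largest of these integers has expected code length $O(\log r)$. The weight of $x_*$ is determined by the others. The expected message length is therefore $O(r\log r\log(Nr))$. ∎
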